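\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Square-Root Threshold for Computing Optimal Multiple Tests Under Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among test statistics can be used to gain power, but the optimal multiple testing rule involves a sum over all configurations of the hypotheses. We study when its power can be reached in polynomial time. We consider $p$ normal statistics with a known correlation matrix $\Sigma$. Signals occur independently with probability $\pi=p^{-\beta}$, and their sizes follow a known law with finitely many rational values. If the smallest eigenvalue of $\Sigma$ is at least $p^{-\gamma}$ with $\gamma<\beta/2$, a polynomial-time procedure attains the optimal expected number of true discoveries at a given marginal false discovery rate, up to any inverse-polynomial error. No sparsity, factor structure or bound on the largest eigenvalue of $\Sigma$ is needed. The same method gives the best estimate of the realized false discovery proportion. For $\beta<2/3$ the exponent $\beta/2$ is sharp, assuming that shortest lattice vectors are hard to approximate within polynomial factors: when $\gamma>\beta/2$, no polynomial-time procedure can guarantee any fixed fraction of the optimal power. This remains true for matrices whose largest eigenvalue tends to one.
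\end{abstract}

\section{Introduction}
Large studies in genetics, imaging and finance test thousands of hypotheses at once, and the test statistics are rarely independent. Write $R$ for the number of rejections, $V$ for the number of false discoveries and $S=R-V$ for the number of true discoveries. Since Benjamini \& Hochberg (1995), the usual aim has been to make $S$ large while keeping the false discovery proportion $\FDP=V/\max(R,1)$ small.

Fan, Han \& Gu (2012) studied this problem for
\begin{equation}\label{model}
Z=(Z_1,\dots,Z_p)^T\sim N(\mu,\Sigma),\qquad H_{0j}:\mu_j=0,
\end{equation}
with $\mu$ sparse and $\Sigma$ an arbitrary known correlation matrix. They estimated the realized FDP from the leading principal components of $\Sigma$, and found that subtracting those components improves power. In their discussion they asked how to make a testing procedure optimal under arbitrary dependence.

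In the two-groups model of Efron, Tibshirani, Storey \& Tusher (2001), the form of the optimal rule is known. It thresholds the posterior probabilities $P(\mu_j=0\mid Z)$ (Sun \& Cai 2009; Xie, Cai, Maris \& Li 2011; Heller \& Rosset 2021). Each of these probabilities is a sum of exponentially many terms. The open part of the question is therefore whether a feasible procedure can do as well. Known answers rely on special structure, such as small blocks or a single factor.

We show that the answer depends on how the smallest eigenvalue of $\Sigma$ compares with the \emph{square root} of the signal proportion $\pi$. We take the law of the effects to be known, with finitely many rational values. If $\lambda_{\min}(\Sigma)$ exceeds $\sqrt\pi$ by a power of $p$, the optimal power is attained in polynomial time, whatever $\Sigma$ is otherwise. If $\lambda_{\min}(\Sigma)$ may fall below $\sqrt\pi$ by a power of $p$, no polynomial-time procedure can guarantee a fixed fraction of that power. The first statement is unconditional. The second requires $\pi=p^{-\beta}$ with $\beta<2/3$, and a worst-case hardness assumption for lattices.

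Section 2 sets up the problem and explains where the square root comes from. Section 3 contains the results and compares them with earlier work. Section 4 discusses their limits. The proofs are in the Appendix.

\section{Motivation of the Study}
Let (\ref{model}) hold conditionally on $\mu$, and let
\begin{equation}\label{prior}
\mu_1,\dots,\mu_p\ \text{be i.i.d. with law}\ (1-\pi)\delta_0+\pi G,
\end{equation}
where $G$ has finitely many atoms, all nonzero. We call $j$ a signal if $\mu_j\ne0$. The optimal power at level $\alpha\in(0,1)$ is
\[
S^*(\Sigma)=\sup\{ES:\ EV\le\alpha\,ER\},
\]
where the supremum is over all procedures, possibly randomized, with no limit on computation. As in Sun \& Cai (2009), the constraint is on the marginal false discovery rate $EV/ER$. A constraint on $E(\FDP)$ would be less informative here, because it is met by rejecting everything with probability $\alpha$.

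\begin{definition}
A polynomial-time procedure is a randomized algorithm that knows $(\pi,G)$, receives $(\Sigma,Z)$, and returns a rejection set in time polynomial in $p$.
\end{definition}

Real numbers are handled to polynomially many binary digits. The resulting errors are exponentially small and are omitted below.

Factor adjustment uses the top of the spectrum of $\Sigma$. The posterior, however, depends on $\Sigma^{-1}$. With $X=\Sigma^{-1/2}$ and $y=XZ$, model (\ref{model}) becomes
\begin{equation}\label{reg}
y=X\mu+\xi,\qquad \xi\sim N(0,I_p).
\end{equation}
Put $\kappa=\|X\|^2=1/\lambda_{\min}(\Sigma)$. A unit vector can have an inner product of order one with only $O(\kappa)$ columns of $X$. One might therefore expect signals to be separable whenever $\pi\kappa$ is small.

This overlooks competing explanations of the data. Let $x$ and $x'$ be two independent draws from the posterior. A signal of $x$ may be accounted for by two signals of $x'$, which are in turn accounted for by further signals of $x$, and so on. From a given starting point there are about $\kappa^\ell$ such chains of length $\ell$. At least half of a chain belongs to one of the two draws, and each draw has law (\ref{prior}). So a given chain occurs with probability at most about $\pi^{\ell/2}$, and long chains are absent when $\kappa\sqrt\pi$ is small. When $\kappa\sqrt\pi$ is large, we will use long chains to encode a hard system of equations.

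\section{Attaining the Optimal Power}
\subsection{The Threshold}
Let $\mathcal S_p(\gamma)$ be the set of all $p\times p$ correlation matrices with $\lambda_{\min}(\Sigma)\ge p^{-\gamma}$. Our lower bound uses the following assumption.
\begin{itemize}
\item[(L)] For every constant $C$, no randomized polynomial-time algorithm solves this problem: given an integer lattice basis and a number $r\ge1$, of total bit length $n$, decide whether the shortest nonzero lattice vector has length at most $r$ or more than $n^Cr$.
\end{itemize}
This is the worst-case assumption behind lattice-based cryptography (Ajtai 1996; Regev 2009). We measure the approximation factor against the bit length and not the dimension. The two conventions agree for bases whose bit length is polynomial in the dimension.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$, $\gamma>0$, a rational $\beta\in(0,1)$, and a law $G$ with finitely many atoms, whose locations and masses are rational. Let $\pi=p^{-\beta}$.
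\begin{itemize}
\item[(i)] Suppose $\gamma<\beta/2$. For every $A>0$ there is a polynomial-time procedure such that, for all large $p$ and all $\Sigma\in\mathcal S_p(\gamma)$,
\[
EV\le\alpha\,ER+p^{-A}\qquad\text{and}\qquad ES\ge S^*(\Sigma)-p^{-A}.
\]
\item[(ii)] Suppose $\gamma>\beta/2$, $\beta<2/3$, and (L) holds. There is $c>0$ such that no polynomial-time procedure satisfies
\begin{equation}\label{weak}
EV\le\alpha\,ER+1\qquad\text{and}\qquad ES\ge p^{-c}S^*(\Sigma)-1
\end{equation}
for all large $p$ and all $\Sigma\in\mathcal S_p(\gamma)$ with $\lambda_{\max}(\Sigma)\le1+p^{-c}$.
\end{itemize}
\end{theorem}

Thus, for $\beta<2/3$ and under (L), the fraction of the optimal power that can be guaranteed drops from one to zero at $\gamma=\beta/2$. The location of the drop does not depend on $G$ or $\alpha$.

Part (i) places no restriction on strong common factors. In part (ii), all pairwise correlations are at most $p^{-c}$. These matrices are weakly dependent in the sense of Fan, Han \& Gu (2012), whose method would remove no factor from them.

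\textbf{Example 1: [Factor Models]} Let $\Sigma=\Lambda\Lambda^T+\Psi$. Then $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(\Psi)$. Part (i) applies if $\lambda_{\min}(\Psi)\ge p^{-\gamma}$, for any number of factors and any loadings. The residual covariance $\Psi$ need not be sparse.

\subsection{Sampling the Posterior and Estimating Realized FDP}
Part (i) follows from a sampler for model (\ref{reg}). For $0\le t\le1$ put $y_t=ty+B_t$, where $B_t$ is an independent standard Brownian bridge in $\mathbb R^p$. Then $y_t-tX\mu$ is a Brownian motion independent of $\mu$. The posterior given $y_t$ is
\[
P_t(x)\propto P_0(x)\exp\{\ip{y_t}{Xx}-t\|Xx\|^2/2\},
\]
where $P_0$ is the prior. Let $g$ be the number of possible values of $\mu_j$, and let $L$ be a large constant. The sampler is as follows.
\begin{itemize}
\item Draw $x$ from $P_0$.
\item For $t=1/p^4,2/p^4,\dots,1$ in turn, repeat the following step $8p(pg)^L$ times. Choose $L$ distinct coordinates uniformly, and give them independent values, uniform among the $g$ possible ones. Call the result $\tilde x$. Move to $\tilde x$ with probability $\frac12\min\{1,P_t(\tilde x)/P_t(x)\}$.
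\item Return the final state $\widehat\mu$.
\end{itemize}

\begin{theorem}\label{sampler}
Fix $\delta\in(0,1]$ and $A\ge1$. In (\ref{prior}) and (\ref{reg}), let $X$ be any $p\times p$ matrix, let $G$ be supported in $[-h,h]$, and let $\pi\ge1/p$. Put $\kappa=\max(1,h^2\|X\|^2)$ and suppose that
\[
(C1)\qquad \pi\kappa^2\le p^{-\delta}.
\]
Take $L=\lceil(6A+36)/\delta\rceil$. Then, for $p\ge p_0(\delta,A)$,
\[
E\,\TV\big(\mathcal L(\widehat\mu\mid y),\mathcal L(\mu\mid y)\big)\le p^{-A},
\]
where $\TV$ is the total variation distance.
\end{theorem}

The columns of $X$ may have unequal lengths and may even coincide. The posterior need not concentrate.

\textbf{Example 2: [Marginal Regression]} In association studies, the vector of marginal statistics is often modelled as $N(\Sigma\theta,\Sigma)$, where the joint effects $\theta$ follow (\ref{prior}). This is equivalent to (\ref{reg}) with $X=\Sigma^{1/2}$. Theorem \ref{sampler} then applies with $\|X\|^2=\lambda_{\max}(\Sigma)$, and $\Sigma$ may be singular.

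\begin{corollary}\label{fdp}
Under the assumptions of Theorem \ref{main}(i), consider any given rejection set that is a function of $Z$. The estimate $E(\FDP\mid Z)$, which has the least mean squared error for the realized FDP, can be computed in polynomial time with mean absolute error at most $p^{-A}$.
\end{corollary}

The proof of Theorem \ref{sampler} rests on a description of how two posterior draws differ. Let $v_1,\dots,v_p$ be the columns of $X$. For a pair $(x,x')$ and a set $c$ of coordinates, put
\[
d_c=\sum_{j\in c}(x_j-x'_j)v_j .
\]
Start from the partition of $\{j:x_j\ne x'_j\}$ into singletons. As long as two distinct blocks satisfy
\begin{equation}\label{merge}
|\ip{d_c}{d_{c'}}|>\eta\max(\|d_c\|,\|d_{c'}\|),\qquad \eta=p^{-\delta/16},
\end{equation}
merge the lexicographically first such pair. We call the final blocks \emph{clusters}. Let $\Gamma$ be the matrix indexed by clusters with off-diagonal entries $\ip{d_c}{d_{c'}}$ and zero diagonal. The pair $(x,x')$ is \emph{good} if every cluster has at most $L$ elements and $\|\Gamma\|\le1/2$.

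\begin{proposition}\label{good}
Assume (C1). Fix $A'\ge1$ and an integer $L\ge3(A'+2)/\delta$. Let $x,x'$ be conditionally independent draws from the posterior given $y$. For large $p$, the pair $(x,x')$ is good with probability at least $1-p^{-A'}$, uniformly in $X$, $\pi$ and $G$.
\end{proposition}

\subsection{Hardness Beyond the Threshold}
Write the atoms of $G$ as $am$, where $a>0$ is fixed and $m$ is an integer with $0<|m|\le m_0$.

\begin{definition}
A system of size $N$ is an integer matrix $H$ with at most $N$ rows and at most $N$ columns, whose $k$th column is $\sum_{i=1}^3\sigma_{ki}e_{r_{ki}}$. Here $\sigma_{ki}=\pm1$, and the rows $r_{k1},r_{k2},r_{k3}$ need not be distinct. Put $b=e_1+e_2$.

The system is \emph{solvable} if $Hz=b$ for some integer vector $z$ with $\|z\|_1\le N$. It is \emph{blocked} if $Hz\ne mb$ for all integer vectors $z$ with $\|z\|_\infty\le2N^7$ and all integers $m$ with $0<|m|\le m_0$.
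\end{definition}

Lemma \ref{lattice} in the Appendix shows that, under (L), these two cases cannot be distinguished in polynomial time. The next theorem converts them into testing problems. It uses no complexity assumption.

\begin{theorem}\label{embed}
Let $G$, $\beta$ and $\pi$ be as in Theorem \ref{main}, with $\beta<2/3$ and $\gamma>\beta/2$. Fix $\varepsilon>0$ such that $1/\varepsilon$ is an integer and
\[
20\varepsilon<\min\{\beta/2,\ \gamma-\beta/2,\ 1-3\beta/2\}.
\]
Let $N$ be large and put $p=N^{1/\varepsilon}$. From any system of size $N$ one can compute in polynomial time a matrix $\Sigma\in\mathcal S_p(\gamma)$ with $\lambda_{\max}(\Sigma)\le1+2N^{-3}$, and a number $n_*\asymp p^{1-3\beta/2-11\varepsilon}$, with the following properties.
\begin{itemize}
\item[(a)] If the system is blocked, some procedure has $ES\ge(1-o(1))n_*$ and $EV=o(n_*)$, uniformly over systems.
\item[(b)] If the system is solvable, every procedure has $ES\le N^{-2}ER+N^{-1/3}n_*$.
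\end{itemize}
\end{theorem}

The idea is as follows. Each hypothesis is an edge of a large graph, and the small eigenvalues of $\Sigma$ reveal which vertices are touched by signals. When the degrees exceed $\pi^{-1/2}$, the touched vertices can be paired in many ways, but certain signed totals are conserved. We use one such total for each row of $H$. Occasionally two signals collide and look like one, which disturbs three totals. The numbers of collisions act as the unknowns $z$. A signal among certain target hypotheses shifts the totals by a multiple of $b$, and can be discovered only if collisions cannot imitate that shift.

\subsection{Relation with Other Methods}
Xie et al.\ (2011) derived the optimal rule for dependent normal statistics and replaced it by a marginal rule under short-range dependence. Heller \& Rosset (2021) computed optimal rules for special dependence structures, including small blocks. Ghosh \& Chakrabarti (2026) studied asymptotic Bayes optimality under one-factor dependence. For sparse Gram matrices, Jin, Zhang \& Zhang (2014) obtained optimal rates of Hamming error by using the fact that the signals split into small components. We use components of the difference between two posterior draws, and we assume no sparsity of the Gram matrix.

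Polynomial-time samplers for sparse regression posteriors were given by Yang, Wainwright \& Jordan (2016), Montanari \& Wu (2024), and Kumar, Sarkar, Tian \& Zhu (2025, 2026). Their guarantees concern designs with restricted eigenvalue or isometry properties, or samples of size proportional to the dimension. Theorem \ref{sampler} assumes only a bound on the operator norm of the design. It does not contain those results, some of which allow arbitrarily strong signals.

The closest hardness result is that of Gupte, Vafa \& Vaikuntanathan (2024), who reduced lattice decoding problems to sparse linear regression. Theorem \ref{embed} works with the independent prior (\ref{prior}), and with matrices that miss the condition of Theorem \ref{sampler} by an arbitrarily small power of $p$.

Several ideas in the proofs are borrowed. Exchanging parts of two samples goes back to Jerrum \& Sinclair (1989) and Houdayer (2001). Huang, Mohanty, Rajaraman \& Wu (2024) analysed annealing through weak Poincar\'e inequalities. Galanis \& \v Stefankovi\v c (2026) derived such inequalities on random graphs from the disagreements of two equilibrium samples. The count $\pi^{\ell/2}$ is familiar from error correction (Dennis, Kitaev, Landahl \& Preskill 2002). Lemma \ref{sub} uses Maurey's subsampling method, as in Rudelson \& Vershynin (2008). Hiding a short lattice vector in wider noise is due to Goldreich \& Goldwasser (2000).

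\section{Discussion}
Fan, Han \& Gu (2012) showed that the large eigenvalues of $\Sigma$ govern the fluctuation of the FDP. Our results show that the small eigenvalues govern whether optimal testing can be guaranteed in polynomial time. For $\beta<2/3$ and under (L), the boundary is $\lambda_{\min}=\sqrt\pi$ on the scale of powers of $p$.

The results have several limits. The prior and $\Sigma$ are known. The exponent in the running time is large, so the sampler establishes feasibility and is not proposed for routine use. The lower bound is a worst-case statement about $\Sigma$. Its $n_*$ target signals are polynomially many, but they form a vanishing fraction of all signals.

We do not treat the boundary $\gamma=\beta/2$. For $\beta\ge2/3$ we prove only part (i) of Theorem \ref{main}. Our construction relies on about $p\pi^{3/2}$ collisions, and there are too few of them in that range, where the threshold may be different.

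\section{Appendix}
Constants $C$ depend only on the fixed parameters of the statement being proved, and $p$ is large. We use two elementary bounds. If $Y$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{chern}
P(Y\ge2EY+u)\le e^{-u}.
\end{equation}
If $Y$ is binomial and $k$ is a positive integer, then
\begin{equation}\label{binom}
P(Y\ge k)\le(EY)^k .
\end{equation}
The first lemma is Theorem 1 of Eldan, Koehler \& Zeitouni (2022), with zero external field.

\begin{lemma}\label{ekz}
Let $w(\sigma)\propto\exp(\sigma^TJ\sigma/2)$ be a probability on $\{\pm1\}^n$, with $J$ positive semidefinite and $\|J\|<1$. Then, for every $f$,
\[
(1-\|J\|)\Var_w(f)\le\sum_{\{\sigma,\sigma'\}}\frac{w(\sigma)w(\sigma')}{w(\sigma)+w(\sigma')}\{f(\sigma)-f(\sigma')\}^2,
\]
where the sum is over the edges of the cube.
\end{lemma}

The supports of two posterior draws are dependent. The next lemma allows any dependence between them.

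\begin{lemma}\label{sub}
Let $\Omega$ be a symmetric $p\times p$ matrix with $\|\Omega\|\le\kappa$. Assume $\pi\kappa^2\le p^{-\delta}$, and put $\eta=p^{-\delta/16}$ and $W_{ij}=\Omega_{ij}I(|\Omega_{ij}|\le\eta)$. Let $U=U_1\cup U_2$, where each of $U_1,U_2$ contains the indices independently with probability $\pi$, and their joint law is arbitrary. For any fixed $A$, with probability at least $1-p^{-A}$:
\begin{itemize}
\item[(a)] each row of $\Omega-W$ has at most $C$ nonzero entries in the columns $U$;
\item[(b)] $\|W_{UU}\|\le C\eta\log^{5/2}p$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{sub}:} Each row of $\Omega$ has squared length at most $\kappa^2$. So each row of $\Omega-W$ has at most $\kappa^2/\eta^2$ nonzero entries. Since $\pi\kappa^2/\eta^2\le p^{-7\delta/8}$, part (a) follows by applying (\ref{binom}) to $U_1$ and $U_2$ separately. Similarly, by (\ref{chern}) we may assume
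\begin{equation}\label{row}
\max_i\sum_{j\in U}W_{ij}^2\le r^2:=C\eta^2\log p .
\end{equation}

For $\theta\in\{\eta,2\eta,4\eta,\dots\}$ with $\theta\le p$, define
\[
W^\theta_{ij}=W_{ij}I(|W_{ij}|\le r^2/\theta),\qquad q=\min\{1,8r^2\theta^{-2}\log p\}.
\]
For $w^\circ\in\{0,\pm1\}^p$, define the deterministic set
\[
\mathcal I(\theta,w^\circ)=\{i:|(W^\theta w^\circ)_i|>3\theta q\}.
\]
It is empty when $w^\circ=0$. At most $(2p)^m$ vectors $w^\circ$ have $m$ nonzero entries. By (\ref{chern}) and a union bound, we may assume that for all $\theta$ and $w^\circ$,
\begin{equation}\label{unif}
|\mathcal I(\theta,w^\circ)\cap U|\le4\pi|\mathcal I(\theta,w^\circ)|+C\|w^\circ\|_0\log p .
\end{equation}
Now fix a set $U$ satisfying (a), (\ref{row}) and (\ref{unif}).

Let $w\in\{0,\pm1\}^p$ be supported in $U$, with $s\ge1$ nonzero entries. By (a) and the Cauchy--Schwarz inequality, $\|(\Omega-W)w\|^2\le C\kappa^2s$. Hence $\|Ww\|^2\le C\kappa^2s$. By (\ref{row}), $\|(W-W^\theta)w\|_\infty\le\theta$.

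Form $w^\circ$ by keeping each entry of $w$ independently with probability $q$. If $q<1$, each coordinate of $W^\theta(w-w^\circ/q)$ is a sum of independent centered terms. These are bounded by $\theta/(8\log p)$ and have total variance at most $\theta^2/(8\log p)$. By Bernstein's inequality, all coordinates are at most $\theta$ in absolute value with probability at least $1-2p^{-2}$. Also $\|w^\circ\|_0\le2qs$ with probability at least $1/2$. So there is a vector $w^\circ$ with
\[
\|w^\circ\|_0\le2qs,\qquad\|Ww-W^\theta w^\circ/q\|_\infty\le2\theta .
\]
If $q=1$, take $w^\circ=w$. In both cases,
\[
\{i:|(Ww)_i|>5\theta\}\subset\mathcal I(\theta,w^\circ)\subset\{i:|(Ww)_i|>\theta\}.
\]
The last set has at most $C\kappa^2s/\theta^2$ elements. Using (\ref{unif}), $\pi\kappa^2\le\eta^2$ and $\|Ww\|_\infty\le p$, we obtain
\[
\#\{i\in U:|(Ww)_i|>u\}\le Cs\eta^2u^{-2}\log^3p\qquad\text{for all }u\ge5\eta .
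\]
If $w'\in\{0,\pm1\}^p$ is supported in $U$ and has $s'\le s$ nonzero entries, then
\[
|w'^TWw|\le5\eta s'+\int_0^\infty\min\{s',Cs\eta^2u^{-2}\log^3p\}\,du\le C\eta\sqrt{ss'}\log^{3/2}p .
\]
Since $W$ is symmetric, the final bound also holds when $s'>s$.

Let $z$ be a unit vector supported in $U$, with ordered absolute entries $z^*_1\ge\dots\ge z^*_p$, and put $z^*_{p+1}=0$. Then $z=\sum_k(z^*_k-z^*_{k+1})w_k$, where $w_k$ holds the signs of the $k$ largest entries. Moreover,
\[
\sum_k(z^*_k-z^*_{k+1})\sqrt k=\sum_kz^*_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log p}.
\]
Expanding $z^TWz$ gives (b). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{good}:} Rescale so that $h=1$ and $\|X\|^2\le\kappa$. Put $\xi=y-Xx$ and $\xi'=y-Xx'$. By Bayes' rule, each of $(x,\xi)$ and $(x',\xi')$ has law $P_0\otimes N(0,I_p)$. Let $U$ be the union of the supports of $x$ and $x'$. Each of the three steps below fails with probability $O(p^{-A'-1})$.

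For $|c|\le L$, let $\Pi_c$ be the projection onto the span of $\{v_i:i\in c\}$. Say that $j$ is \emph{attached} to $c$ if $\|\Pi_cv_j\|>\eta/(2L)$. Since $\sum_j\|\Pi_cv_j\|^2=\mathrm{tr}(\Pi_cXX^T)\le L\kappa$, at most $\Delta=4L^3\kappa/\eta^2$ indices are attached to $c$.

\emph{Step 1: the clusters are small.} Suppose that blocks $c,c'$ of size at most $L$ satisfy (\ref{merge}). Then $\|\Pi_cd_{c'}\|>\eta$, so some element of $c'$ is attached to $c$. Likewise, some element of $c$ is attached to $c'$.

Define a deterministic family $\mathcal C$ recursively. It contains all singletons. It also contains the union of any two disjoint members of size at most $L$, each of which has an element attached to the other. Let $n_\ell$ be the largest number of members of size $\ell$ that contain a given index. To specify such a member, choose the part containing that index, then an index attached to this part, then the other part. Thus
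\[
n_1=1,\qquad n_\ell\le\Delta\sum_{k=1}^{\ell-1}n_kn_{\ell-k}.
\]
Comparison with the Catalan numbers gives $n_\ell\le(4\Delta)^{\ell-1}$.

If a block of size greater than $L$ is ever formed, the first such block belongs to $\mathcal C$ and has size $\ell\le2L$. At least half of it lies in the support of $x$, or at least half lies in the support of $x'$. The probability of this is at most
\[
\sum_{\ell=L+1}^{2L}2p\,(4\Delta)^\ell\,2^\ell\pi^{\ell/2}\le Cp^{1-3\delta L/8}\le Cp^{-A'-1},
\]
because $\Delta\sqrt\pi\le4L^3p^{-3\delta/8}$.

\emph{Step 2: the vectors $d_c$ are short.} Let $\bar c$ consist of $c$ and the indices attached to it. We may assume that, for all sets $c$ with $|c|\le L$,
\begin{equation}\label{three}
|\bar c\cap U|\le C,\qquad\|\Pi_cX(x-x')\|\le C\log p,\qquad\Big\|\sum_{j\notin\bar c}(x_j-x_j')\Pi_cv_j\Big\|\le C.
\end{equation}
Indeed, there are polynomially many such sets. The first bound follows from (\ref{binom}), since $\pi|\bar c|\le Cp^{-7\delta/8}$. The second follows from $X(x-x')=\xi'-\xi$. For the third, fix an orthonormal basis of the range of $\Pi_c$. For each basis vector $e$, the sum $\sum_{j\notin\bar c}(x_j-Ex_j)\ip{e}{v_j}$ has terms bounded by $\eta$ and variance at most $\pi\kappa\le\eta^2$. By Bernstein's inequality, it exceeds one in absolute value with probability at most $2\exp\{-1/(3\eta)\}$. The same holds for $x'$, and $Ex_j=Ex_j'$.

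Let $c$ be a cluster for which $\|d_c\|$ is largest. Suppose $d_c\neq0$ and put $u=d_c/\|d_c\|$. Since merging has stopped, $|\ip{u}{d_{c'}}|\le\eta$ for every other cluster $c'$. At most $C$ clusters meet $\bar c$, and each of their elements outside $\bar c$ satisfies $|(x_j-x_j')\ip{u}{v_j}|\le\eta/L$. Therefore
\[
\sum_{j\in\bar c}(x_j-x'_j)\ip{u}{v_j}=\|d_c\|+O(\eta).
\]
By (\ref{three}), the left side is $O(\log p)$. So every cluster has $\|d_c\|\le C\log p$, and every entry of $\Gamma$ is $O(\eta\log p)$.

\emph{Step 3: the norm of $\Gamma$.} Apply Lemma \ref{sub} to $\Omega=X^TX$. Let $\Xi$ be the matrix with one column for each cluster $c$, equal to $x-x'$ on $c$ and zero elsewhere. The columns have disjoint supports in $U$, so $\|\Xi\|^2\le4L$ and
\[
\|\Xi^TW\Xi\|\le C\eta\log^{5/2}p .
\]
The matrix $\Gamma-\Xi^TW\Xi$ is symmetric and has entries $O(\eta\log p)$. Off the diagonal it equals $\Xi^T(\Omega-W)\Xi$, so it has $O(1)$ nonzero entries in each row. Its norm is therefore $O(\eta\log p)$. Hence $\|\Gamma\|\le1/2$ for large $p$. \hfill$\Box$

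\medskip
\noindent\textbf{Proof of Theorem \ref{sampler}:} First fix $y$, and let $P$ be the posterior. Let $\mathcal K$ be the kernel of one step of the sampler with target $P$, and let $\mathcal E(f)=\ip{f}{(I-\mathcal K)f}_P$. Let $\omega$ be the probability under $P\otimes P$ that a pair is not good. We claim that
\begin{equation}\label{wpi}
\Var_P(f)\le K\mathcal E(f)+\tfrac12\omega(\max f-\min f)^2,\qquad K=8(pg)^L .
\end{equation}

Suppose that we exchange the values of $x$ and $x'$ on one cluster. This changes the sign of $d_c$ for each intermediate block inside that cluster, and leaves all other $d_c$ unchanged. The merging process therefore runs exactly as before, and $\|\Gamma\|$ is unchanged. So the good pairs split into orbits under such exchanges. Each orbit is a cube, indexed by one sign $\sigma_c$ for each cluster.

On an orbit, $x+x'$ and $P_0(x)P_0(x')$ are constant. By the parallelogram identity,
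\[
P(x)P(x')\propto\exp\Big\{-\frac14\Big\|\sum_c\sigma_cd_c\Big\|^2\Big\}\propto\exp(\sigma^TJ\sigma/2),\qquad J=\frac{\|\Gamma\|I-\Gamma}2 .
\]
Here $J$ is positive semidefinite and $\|J\|\le1/2$. The map $\sigma\mapsto-\sigma$ exchanges $x$ with $x'$ and preserves this law. Hence the mean of $\{f(x)-f(x')\}^2$ on the orbit is at most four times the variance of $f(x)$ there.

Since $\Var_P(f)=\frac12E\{f(x)-f(x')\}^2$, Lemma \ref{ekz} shows that the good pairs contribute at most
\[
4\sum\min\{P(x)P(x'),P(\tilde x)P(\tilde x')\}\{f(x)-f(\tilde x)\}^2 .
\]
The sum is over the edges $\{(x,x'),(\tilde x,\tilde x')\}$ of all good orbits. On such an edge, $x$ and $\tilde x$ differ in at most $L$ places. For fixed $x$ and $\tilde x$, the map $x'\mapsto\tilde x'=x+x'-\tilde x$ is injective. So the minima sum over $x'$ to at most
\[
\min\{P(x),P(\tilde x)\}\le2(pg)^LP(x)\mathcal K(x,\tilde x).
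\]
This proves (\ref{wpi}).

Now let $t_i=i/p^4$. The law $P_{t_i}$ is the posterior in (\ref{reg}) for the matrix $\sqrt{t_i}X$, which also satisfies (C1). Let $\omega_i$ and $\mathcal K_i$ be the corresponding quantities. Proposition \ref{good}, with $A'=2A+10$, gives $E\omega_i\le p^{-2A-10}$.

Since $\pi\ge1/p$, we have $\|Xx\|\le p$ for all states $x$. With probability at least $1-p^4e^{-p/2}$, all increments satisfy $\|y_{t_i}-y_{t_{i-1}}\|\le3p^{-3/2}$. On this event, $f_i=P_{t_{i-1}}/P_{t_i}$ takes values in $[0,2]$, and so does every $\mathcal K_i^nf_i$.

The kernel $\mathcal K_i$ is reversible and has nonnegative spectrum. For $f$ with values in $[0,2]$, and with variances taken under $P_{t_i}$, (\ref{wpi}) gives
\[
\Var(\mathcal K_if)\le\Var(f)-\mathcal E(f)\le(1-1/K)\Var(f)+2\omega_i/K .
\]
After $n=pK$ steps, $\Var(\mathcal K_i^nf_i)\le e^{-p}+2\omega_i$. Since $\mathcal K_i^nf_i$ is the density of $P_{t_{i-1}}\mathcal K_i^n$ with respect to $P_{t_i}$,
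\[
\TV(P_{t_{i-1}}\mathcal K_i^n,P_{t_i})\le e^{-p/2}+\sqrt{\omega_i}.
\]
Markov kernels do not increase total variation, so these errors add over $i$. The expected total error is at most $2p^4e^{-p/2}+p^4p^{-A-5}\le p^{-A}$. Averaging over the bridge does not increase it. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(i) and Corollary \ref{fdp}:} Condition (C1) holds for $X=\Sigma^{-1/2}$ with any positive $\delta<\beta-2\gamma$. For Corollary \ref{fdp}, evaluate the FDP with $\widehat\mu$ in place of $\mu$, and average over polynomially many runs of the sampler.

For part (i), let $\ell_j=P(\mu_j=0\mid Z)$. Let $\widehat\ell_j$ be the fraction of $n$ runs in which $\widehat\mu_j=0$. Put $\epsilon=p^{-A}/5$. With $n$ polynomial in $p$ and a sufficiently accurate sampler, $\sum_jE|\widehat\ell_j-\ell_j|\le\epsilon$. A procedure with rejection indicators $\varphi_j$ has
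\[
EV=E\sum_j\varphi_j\ell_j,\qquad ES=E\sum_j\varphi_j(1-\ell_j).
\]
Replacing $\ell_j$ by $\widehat\ell_j$ changes each of these by at most $\epsilon$.

For $u\in\{0,1/n,\dots,1\}$, put $w(u)=E\#\{j:\widehat\ell_j=u\}$. By simulating the known model, obtain in polynomial time an independent estimate $\widehat w$ such that $\sum_u|\widehat w(u)-w(u)|\le\epsilon$ with probability at least $1-\epsilon/p$. Solve the linear program
\[
\max_{0\le f\le1}\sum_u\widehat w(u)f(u)(1-u)\quad\text{subject to}\quad\sum_u\widehat w(u)f(u)(u-\alpha)\le2\epsilon,
\]
and reject $H_{0j}$ with probability $f(\widehat\ell_j)$.

Any procedure with $EV\le\alpha ER$ defines $f(u)=E\sum_j\varphi_jI(\widehat\ell_j=u)/w(u)$, with $0/0=0$. When $\widehat w$ is accurate, this $f$ is feasible, and its objective value is within $2\epsilon$ of the power of that procedure. So the optimal value is at least $S^*(\Sigma)-2\epsilon$. Passing from $\widehat w$ to $w$, passing from $\widehat\ell$ to $\ell$, and allowing for an inaccurate $\widehat w$ each cost at most $\epsilon$ more. Our rule therefore has $EV\le\alpha ER+5\epsilon$ and $ES\ge S^*(\Sigma)-5\epsilon$. \hfill$\Box$

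\medskip
\noindent\textbf{Proof of Theorem \ref{embed}:} Put
\[
M=N^3,\quad F=N^7,\quad T=F\lceil\pi^{-1/2}/F\rceil,\quad\nu=\pi T^2M,\quad\rho=\pi TM .
\]
Then $T\sim p^{\beta/2}$, $T\ge N^{20}$, $\nu\sim N^3$ and $\rho=\nu/T=O(N^{-17})$.

\emph{Step 1: the trees.} For each row of $H$ we build a tree with a proper colouring $\chi$ by $\pm1$. Some of its leaves are called \emph{ports}.

For each column $k$, create $T$ \emph{junctions}. A junction consists of three new ports $\tau_1,\tau_2,\tau_3$. They lie in the trees of rows $r_{k1},r_{k2},r_{k3}$ and have colours $\sigma_{k1},\sigma_{k2},-\sigma_{k3}$. Create two further ports $\tau_*$ and $\tau_{**}$, of colour $+1$, in trees 1 and 2.

To connect the ports of a row, take a balanced binary tree with one bottom vertex for each port. Join each port to its bottom vertex by a path with one or two edges, as its colour requires. All degrees are at most three, all diameters are $O(\log p)$, and no two ports are adjacent. There are at most $4(3NT+2)$ edges in total.

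\emph{Step 2: the hypotheses.} For each vertex $\tau$ and each \emph{tag} $t\in\{1,\dots,T\}$, let $u(\tau,t)$ be a new standard basis vector. The exception is the third port of a junction, for which we set
\begin{equation}\label{junction}
u(\tau_3,t)=u(\tau_1,t)+u(\tau_2,t).
\end{equation}
We define a matrix $B$ with one column for each hypothesis. There are two kinds.
\begin{itemize}
\item For each tree edge $\tau\tau'$ and each pair of tags $(t,t')$, there are $M$ \emph{helpers} with column $u(\tau,t)+u(\tau',t')$. We call these $M$ helpers twins.
\item For each pair of tags with $t\equiv t'\pmod F$, there is one \emph{target}, with column $u(\tau_*,t)+u(\tau_{**},t')$.
\end{itemize}
This uses at most $21N^4T^3$ hypotheses. Take $\lfloor p/(21N^4T^3)\rfloor$ disjoint copies, and give the remaining hypotheses zero columns. The expected number of target signals in one copy is $w=\pi T^2/F\sim N^{-7}$. Let $n_*$ be $w$ times the number of copies. It has the stated order, and $n_*\ge N$.

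\emph{Step 3: the matrix.} Let $s=\lceil\log p\rceil$, and define
\[
\Sigma_0=(I+s^2B^TB)^{-1},\qquad D=\mathrm{diag}(\Sigma_0)^{1/2},\qquad\Sigma=D^{-1}\Sigma_0D^{-1}.
\]
The column sums of $B$ are at most 3 and its row sums are at most $3TM$. So $\|B\|^2\le9TM$. Since $D_{jj}\le1$,
\[
\lambda_{\min}(\Sigma)\ge(1+9s^2TM)^{-1}\ge p^{-\gamma}.
\]

The matrix $\Sigma_0$ dominates the projection onto $\ker B$. Hence $D_{jj}^2\ge z_j^2/\|z\|^2$ for every nonzero $z\in\ker B$. For a helper, take $z$ to be $e_j$ minus its average over the twins, which gives $1-1/M$. The targets form complete square arrays of side $T/F$. Centering $e_j$ by rows and columns in its array gives $(1-F/T)^2\ge1-1/M$. For a zero column, $D_{jj}=1$. Thus $1-1/M\le D_{jj}^2\le1$ for all $j$, and $\lambda_{\max}(\Sigma)\le1+2/M$. By symmetry, $D$ is constant on twins.

\emph{Step 4: proof of (a).} Given $\mu$, the vector $BDZ$ has mean $BD\mu$ and covariance $B\Sigma_0B^T\preceq s^{-2}I$. By (\ref{binom}), there is a constant $k_0$ such that, with probability at least $1-p^{-3}$, each row of $B$ meets at most $k_0$ signals. In that case $\|BD\mu-B\mu\|_\infty=O(1/M)$. So rounding $BDZ/a$ recovers the integer vector $B\mu/a$, except with probability $O(p^{-3})$.

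Work in one copy. Let $n(\tau,t)$ be the sum of $\mu_j/a$ over the helpers whose tree edge contains $\tau$ and has tag $t$ there. Away from junctions, let $\widehat n(\tau,t)$ be the corresponding entry of $B\mu/a$. It equals $n(\tau,t)$, plus the contribution of the targets when $\tau$ is $\tau_*$ or $\tau_{**}$.

At a junction and a tag $t$, write $n_i=n(\tau_i,t)$. We observe $o_1=n_1+n_3$ and $o_2=n_2+n_3$. Put
\[
\widehat n_3=o_1I(o_1=o_2),\qquad\widehat n_1=o_1-\widehat n_3,\qquad\widehat n_2=o_2-\widehat n_3 .
\]
The errors $\widehat n_i-n_i$ have the form $(-\zeta,-\zeta,\zeta)$. Let $Y$ be the number of signals with tag $t$ at these three ports. Then $\zeta=0$ if $Y\le1$, and always $|\zeta|\le m_0Y$.

Let $\zeta_k$ be the sum of $\zeta$ over the $T^2$ pairs of a junction of column $k$ and a tag. The variables $Y$ are independent binomials with mean $3\rho$, because no two ports are adjacent. They satisfy $E\exp\{YI(Y\ge2)\}\le1+C\rho^2$. Since $T^2\rho^2=\nu^2=O(N^6)$,
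\[
P(|\zeta_k|>N^7)\le\exp(CN^6-N^7/m_0).
\]

Each helper has ends of opposite colours, so $\sum_{\tau,t}\chi(\tau)n(\tau,t)=0$ in each tree. Let $Q_r$ be the same sum over tree $r$, with $\widehat n$ in place of $n$. Our choice of colours gives
\[
Q=mb-H(\zeta_k)_k,
\]
where $m$ is the sum of $\mu_j/a$ over the targets.

Use the following rule in each copy. If $Q=-Hz$ for some integer $z$ with $\|z\|_\infty\le N^7$, reject nothing. Otherwise, if exactly one target has both of its entries of $B\mu/a$ nonzero, reject that target.

Outside an event of probability $O(p^{-3})$, a rejection requires $m\ne0$. The expected number of rejections in a copy is therefore at most $w+O(p^{-3})$.

Now condition on a given target being a signal. Another target is a signal with probability at most $w$. A helper signal shares one of its two entries with probability at most $2\rho$. If neither happens, another target can have both entries nonzero only through helper signals, which has probability at most $(T^2\rho^2+2T\rho)/F=O(1/N)$. Outside these events $0<|m|\le m_0$. Since the system is blocked, $Q$ is not of the form $-Hz$ with $\|z\|_\infty\le N^7$, and the given target is rejected. So each copy yields at least $(1-o(1))w$ true discoveries on average. This proves (a).

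\emph{Step 5: hypotheses other than targets.} We turn to (b). Let
\[
Y^{(1)}=D\mu+\xi_1,\qquad Y^{(2)}=sBD\mu+\xi_2,
\]
with independent standard normal vectors $\xi_1,\xi_2$. Given $\mu$, the vector $D^{-1}\Sigma_0(Y^{(1)}+sB^TY^{(2)})$ has law $N(\mu,\Sigma)$. So we may let the procedure observe $(Y^{(1)},Y^{(2)})$. Write $\varphi_j$ for its rejection indicators. Put $\Theta=\exp(C\sqrt{\log p})=N^{o(1)}$, with $C$ large.

Let $j$ be a helper. Condition on the data, on $\mu$ outside the twin group of $j$, and on the multiset of values in that group. With probability at least $1-p^{-2}$, the group has at most $k_0$ signals and all its entries of $Y^{(1)}$ are $O(\sqrt{\log p})$. Exchanging the values of two twins leaves the prior and $BD\mu$ unchanged, and changes the likelihood by a factor at most $\Theta$. Summing over the twins $i$, the conditional probabilities satisfy
\[
(M-k_0)P(\mu_j\ne0)\le\sum_iP(\mu_j\ne0,\mu_i=0)\le\Theta\sum_iP(\mu_i\ne0)\le\Theta k_0 .
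\]
Therefore, unconditionally,
\begin{equation}\label{helper}
E\{\varphi_jI(\mu_j\ne0)\}\le N^{-2}E\varphi_j+p^{-2}.
\end{equation}
This also holds for a zero column, whose posterior signal probability is at most $\pi\Theta$ outside an event of probability $p^{-2}$.

\emph{Step 6: a second explanation of a target.} Let $Hz=b$ with $\|z\|_1\le N$. Fix a target $j$ with tags $(t_*,t_{**})$. We construct random nonnegative integer vectors $f_+$ and $f_-$, independent of $\mu$, such that $Bf_+=Bf_-$ and only $f_+$ contains $j$.

A \emph{terminal} consists of a port, a tag and a label $\pm1$. Begin with the terminals $(\tau_*,t_*,-1)$ and $(\tau_{**},t_{**},-1)$. For each column $k$, do the following independently $|z_k|$ times. Choose one of its junctions and a tag $t$ uniformly, and add the terminals
\[
(\tau_1,t,\mathrm{sgn}\,z_k),\qquad(\tau_2,t,\mathrm{sgn}\,z_k),\qquad(\tau_3,t,-\mathrm{sgn}\,z_k).
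\]

The \emph{charge} of a terminal is its label times its colour. The charges in tree $r$ sum to $(Hz)_r-b_r=0$, so we can pair terminals of opposite charge within each tree. Terminals at the same port have the same charge, so paired terminals are at different ports. The path joining them has odd length if their labels agree, and even length otherwise. We can therefore label its edges alternately by $\pm1$ so that each end edge has the label of its terminal.

On each path, give the interior vertices new independent uniform tags, and choose one twin uniformly and independently for each edge. Each labelled edge is now a helper. Let $f_+$ be $e_j$ plus the sum of the indicators of the helpers labelled $+1$. Let $f_-$ be the sum of the indicators of the helpers labelled $-1$. There are $O(N\log p)$ helpers in total.

In $Bf_+-Bf_-$, the interior vertices cancel. The junction terminals cancel by (\ref{junction}), and the first two terminals cancel $Be_j$. Hence $Bf_+=Bf_-$.

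\emph{Step 7: both explanations are typical.} Fix an atom $v$ of $G$, with mass $g_v$. Given a family of $k$-element sets of hypotheses, let $f$ be the indicator of a uniformly chosen member. Let $Y$ count the members on which $\mu$ is identically $v$. Setting $\mu$ equal to $v$ on the chosen member produces a law with density $Y/EY$ with respect to the prior. The resulting vector differs from $\mu+vf$ with probability at most $k\pi$. Writing $\TV$ for the distance between laws, we get
\begin{equation}\label{plant}
\TV(\mu+vf,\mu)\le k\pi+\sqrt{\Var(Y)}/EY .
\end{equation}
We apply this in two cases.
\begin{itemize}
\item Let $f$ be a uniform helper on a given tree edge. Then $Y$ is binomial with mean $g_v\nu$, and (\ref{plant}) is $O(\nu^{-1/2})$.
\item Let $f$ be a \emph{collision} of a given column of $H$: a uniform pair of helpers at the first two ports of one of its junctions, with the same tag at those ports. Then $Y$ is a sum of $T^2$ independent products of two independent binomials with mean $g_v\rho$. So $EY=g_v^2\nu^2$ and $\Var(Y)\le C\nu^2$, and (\ref{plant}) is $O(1/\nu)$.
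\end{itemize}
Adding an independent vector does not increase total variation. These errors therefore add over independent summands.

Within $f_+$, each random tag is used at most once, except for the common tags of the collisions. Given the chosen junctions, the helpers of $f_+$ outside collisions are thus uniform on their tree edges, and independent of each other and of the collisions. Remove them first. What remains is $e_j$ plus at most $N$ independent collisions, which we remove next. With $\epsilon=N^{-1/2}\log p$, this gives
\begin{equation}\label{typ}
\TV(\mu+vf_+,\mu+ve_j)\le C\epsilon,\qquad\TV(\mu+vf_-,\mu+vf_0)\le C\epsilon .
\end{equation}
The second bound is proved in the same way. In it, $f_0$ is the sum of a uniform helper with tag $t_*$ at $\tau_*$ and an independent uniform helper with tag $t_{**}$ at $\tau_{**}$.

\emph{Step 8: proof of (b).} Let $\psi(x)$ be the probability of rejecting $H_{0j}$ when the mean vector is $x$. We claim that
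\begin{equation}\label{swap}
E\psi(\mu+vf_+)\le p^{-2}+\Theta\{E\psi(\mu+vf_-)+C\epsilon\}.
\end{equation}
Condition on $\mu$ and on all the choices in Step 6 except those of the twins. The means of $Y^{(2)}$ under the two explanations do not depend on the twins. They differ by $svB(D-I)(f_+-f_-)$, which has length $O(sN\log p/M)=O(\epsilon)$.

In $Y^{(1)}$, the shift at the target $j$ has likelihood ratio at most $\Theta$, outside an event of probability $p^{-2}$ under the shifted law. Remove this shift at that cost. Each helper shifts a uniformly chosen one of $M$ coordinates by at most $|v|$. The $\chi^2$ divergence of this mixture from the unshifted normal law is at most $(e^{v^2}-1)/M$. Removing the helpers of $f_+$ and inserting those of $f_-$ therefore costs $O(NM^{-1/2}\log p)=O(\epsilon)$ in total variation. This proves (\ref{swap}).

Setting $\mu$ equal to $v$ on the two helpers of $f_0$ gives a law with density $Y_*Y_{**}/(g_v\rho)^2$. Here $Y_*$ and $Y_{**}$ count the helpers of value $v$ at $(\tau_*,t_*)$ and $(\tau_{**},t_{**})$. Under this law, $Y_*=Y_{**}=1$ with probability at least $1-2\rho$. Hence
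\[
E\psi(\mu+vf_0)\le2\pi+2\rho+(g_v\rho)^{-2}E\varphi_j .
\]
Also $E(\varphi_j\mid\mu_j=v)\le E\psi(\mu+ve_j)+\pi$. Combine these two bounds with (\ref{typ}) and (\ref{swap}), multiply by $\pi g_v$, and sum over $v$. Since $\pi/\rho^2=1/(M\nu)$, we obtain
\[
E\{\varphi_jI(\mu_j\ne0)\}\le C\Theta\epsilon\pi+C\Theta N^{-6}E\varphi_j .
\]
There are $n_*/\pi$ targets, and $\Theta\epsilon=N^{-1/2+o(1)}$. Summing over the targets and adding (\ref{helper}) for the other hypotheses proves (b). \hfill$\Box$

\medskip
The first step of the last lemma follows Goldreich, Micciancio, Safra \& Seifert (1999).

\begin{lemma}\label{lattice}
Fix $m_0$. There is a constant $C_0$ such that a lattice basis and a number $r\ge1$, of total bit length $n$, can be converted in polynomial time into at most $Cn$ systems of size $N=n^{C_0}$ with the following properties. If the shortest nonzero lattice vector has length at most $r$, one of the systems is solvable. If it has length more than $N^8r$, all of them are blocked.
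\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lattice}:} Let $g_1,\dots,g_d$ be the basis, and fix a prime $q>m_0$. For each $i\le d$ and $k\in\{1,\dots,q-1\}$, consider the equation
\begin{equation}\label{lat}
v=\sum_{l\ne i}u_lg_l+(qu_i+km)g_i
\end{equation}
in an integer $m$ and integer vectors $u$ and $v$. If $0<|m|\le m_0$, then $v$ is a nonzero lattice vector. Conversely, the coefficients of a shortest nonzero vector are not all divisible by $q$. So that vector has the form (\ref{lat}) with $m=1$, for some $i$ and $k$. By Cramer's rule, the $u_l$ have polynomially many bits.

Substitute $u_l=\sum_h2^hu_{lh}$, with that many digits, and $v_l=\sum_{h:\,2^h\le r}2^hv_{lh}$. The digits are new integer unknowns. If the shortest length is at most $r$, then for some $i$ and $k$ there is a solution with $m=1$ and all digits in $\{0,\pm1\}$. Any solution with digits bounded by $2N^7$ has $\|v\|\le4\sqrt nN^7r\le N^8r$.

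Each scalar equation now has the form $\sum_ja_jz_j=0$, with $m$ among the unknowns. Write $a_j=\sum_{h=0}^{h_0}2^ha_{jh}$ with $a_{jh}\in\{0,\pm1\}$. Replace the equation by
\[
\sum_ja_{jh}z_j+c_h-c_{h+1}-c_{h+1}=0\quad(0\le h\le h_0),\qquad c_0=c_{h_0+1}=0 .
\]
Summing with weights $2^h$ recovers the original equation. A solution of the original equation with $|z_j|\le1$ extends to one with integer carries $c_h$ bounded by the number of unknowns.

Add two more rows, numbered 1 and 2, each with left side $m$. Finally, give every signed occurrence of an unknown its own copy. Tie the copies of each unknown together by a cycle of equations $z'-z''=0$, using $z'-z'=0$ if there is only one copy. Every unknown now has exactly three signed occurrences. In the resulting system, $Hz=m'b$ forces $m=m'$ and (\ref{lat}). The dimensions of $H$, and the $\ell_1$ norm of the solution described above, are bounded by a fixed polynomial in $n$. This determines $C_0$. \hfill$\Box$

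\medskip
\noindent\textbf{Proof of Theorem \ref{main}(ii):} Choose $\varepsilon$ as in Theorem \ref{embed} and put $c=\varepsilon/4$, so that $p^{-c}=N^{-1/4}$. Suppose that a polynomial-time procedure satisfies (\ref{weak}). Apply it to the matrix built from a system of size $N$, which belongs to the required class.

If the system is blocked, Theorem \ref{embed}(a) gives $S^*(\Sigma)\ge(1-o(1))n_*$. Hence $ES\ge N^{-1/4}n_*/2$. If it is solvable, the first inequality in (\ref{weak}) gives $(1-\alpha)ER\le ES+1$. Theorem \ref{embed}(b) then gives $ES\le2N^{-1/3}n_*$.

We can simulate $(\mu,Z)$, run the procedure and count its true discoveries. Since $0\le S\le p$, the average of $p^3$ runs is within one of $ES$ with probability at least $1-2e^{-2p}$. Because $n_*\ge N$, this separates the two cases.

Apply this test to every system produced by Lemma \ref{lattice}, and report a short vector if any system is classified as solvable. This decides in randomized polynomial time whether the shortest length is at most $r$ or more than $n^{8C_0}r$, contrary to (L). \hfill$\Box$

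\end{document}
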